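# Inter-Agent Curvature in Multi-Agent Submodular Coordination: Exact Approximation Threshold and Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for multi-agent submodular coordination are stated in terms of the total curvature $c$, and the best possible ratio in that parameter is $1-c/e$. However, total curvature also charges for overlap between actions of the same agent, which are never taken together. It can equal $1$ even when the agents do not interact. We therefore introduce the *inter-agent curvature* $\gamma\le c$, which compares an action only with the actions of other agents. We prove that the best ratio attainable with polynomially many queries is exactly
$$\alpha(c,\gamma)=1-c+c\,\rho(\gamma/c).$$
Here $\rho(r)=1-r/2$ for $r\le 1/2$. Beyond that point, $\rho$ is governed by a delay equation and descends to $\rho(1)=1-1/e$. The threshold is strictly larger than $1-c/e$ whenever $\gamma<c$. Our decentralized algorithm **MA-ISA** attains it on any connected network, without knowing either curvature. For a fixed number of agents, its dynamic regret is $\widetilde O(\sqrt{DT(1+C_T)})$, where $D$ is the diameter and $C_T$ is the path length of the maximizers. Conversely, any constant improvement of the ratio requires exponentially many queries, even for a centralized offline algorithm.

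## 1 Introduction

Many cooperative tasks, including target tracking and area monitoring, ask a team of agents to choose one action each so as to maximize a changing submodular utility. This is the multi-agent online submodular maximization (MA-OSM) problem. For utilities of total curvature $c$, Xu et al. (2023) obtained the ratio $\frac1{1+c}$ on complete networks. Zhang et al. (2025a) used a curvature-dependent surrogate gradient to reach $\frac{1-e^{-c}}{c}$ on all connected networks. Zhang et al. (2025b) then reached $1-c/e$, which matches the offline barrier of Sviridenko et al. (2017).

These results share a parameter that has two drawbacks in the multi-agent setting. **i) It counts overlaps that cannot occur.** Two similar moves of one robot are nearly redundant and push $c$ towards $1$, although the robot executes only one of them. **ii) It is often degenerate.** In the tracking experiment of Zhang et al. (2025a), each of $30$ targets is served by the closest selected action, and there are $480$ actions. At most $30$ actions can then add value on top of all the others. Hence $c=1$ in every round, however far apart the agents are. This leads to the following question:

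> *What is the best approximation ratio when curvature is measured between agents, and can the agents attain it online?*

One might expect the known formulas to hold with the inter-agent curvature $\gamma$ in place of $c$. They do not. For $c=1$ and every $0<\gamma<1$, both $1-\gamma/e$ and $\frac{1-e^{-\gamma}}{\gamma}$ are out of reach.

Our answer has three ingredients. First, we prove a two-parameter exchange inequality, in which some agents swap their optimal action for their current one and others hold both. Second, we find the best mixture of these inequalities. Its parameters solve a delay equation, and it yields a new surrogate. Third, we use the same solution to build a submodular function on which no query-efficient algorithm does better. Our contributions are as follows.

- We construct a surrogate whose stationary points are $\alpha(c,\gamma)$-approximate. We have $\alpha(c,\gamma)\ge 1-\frac ce+\frac{(c-\gamma)^2}{2ec}$, and $\alpha(c,\gamma)=1-\frac\gamma2$ when $\gamma\le c/2$. For $c=1$ and $\gamma=1/4$, the guarantee rises from $0.632$ to $0.875$.
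- We give the algorithm **MA-ISA**, which attains this ratio online from local marginal feedback and learns both curvatures as it runs.
- We prove a matching query lower bound for every pair $0\le\gamma\le c\le1$.

| Method | Ratio | Graph | Needs curvature? | Reference |
|---|---|---|---|---|
| OSG | $\frac1{1+c}$ | complete | no | Xu et al. (2023) |
| MA-OSMA, MA-OSEA | $\frac{1-e^{-c}}c$ | connected | yes | Zhang et al. (2025a) |
| MA-SPL | $1-\frac ce$ | connected | no | Zhang et al. (2025b) |
| **MA-ISA** | $\alpha(c,\gamma)$, optimal | connected | no | Theorems 3 and 4 |

*Table 1: Ratios attained with sublinear dynamic regret.*

**Related Work.** Total curvature is due to Conforti and Cornuéjols (1984). Refinements include the partial curvature over feasible sets used to analyze greedy (Liu et al., 2019), a curvature relative to a discrete concave function (Soma and Yoshida, 2017), and a pre-window curvature for trajectory rewards (Zolfimoselo et al., 2026). To our knowledge, no threshold was known for curvature across agents.

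We borrow several tools. Non-oblivious surrogates come from Filmus and Ward (2014) and Zhang et al. (2022), and the policy extension from Zhang et al. (2025b). Removing a modular part is the idea of Sviridenko et al. (2017). Pedramfar and Aggarwal (2026) implement it by a point mass at the origin, as we do. Swapping one coordinate at a time is the standard argument for $k$-submodular functions (Ward and Živný, 2016; Iwata et al., 2016). Their constant $1/2$ underlies the linear piece of $\rho$. The expression $1-c/2$ also arises for one-round best response in resource allocation games (Konda et al., 2022). Our lower bound hides an optimum in the manner of Mirrokni et al. (2008) and Vondrák (2013). The two-parameter inequality, its optimal mixture and the hard function are new.

## 2 Preliminaries and Problem Formulation

**Notations.** We write $f(a)=f(\{a\})$, $f(a\mid S)=f(S\cup\{a\})-f(S)$ and $x_+=\max\{x,0\}$. The indicator vector of $S$ is $\mathbf 1_S$, and $\delta_z$ is the unit mass at $z$. There are $N$ agents with disjoint action sets $\mathcal V_1,\dots,\mathcal V_N$, whose union $\mathcal V$ has size $n$. A *joint action* contains exactly one action of each agent.

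**Submodularity and curvature.** All utilities $f:2^{\mathcal V}\to\mathbb R_+$ are normalized, monotone and submodular. That is, $f(\emptyset)=0$, and $f(a\mid S)\ge f(a\mid S')\ge0$ whenever $S\subseteq S'$ and $a\notin S'$.

**Definition 1.** The *total curvature* $c$ and the *inter-agent curvature* $\gamma$ of $f$ are the least numbers in $[0,1]$ such that, for all $i$ and all $a\in\mathcal V_i$,
$$f(a\mid \mathcal V\setminus\{a\})\ge(1-c)f(a),\qquad f(a\mid\mathcal V\setminus\mathcal V_i)\ge(1-\gamma)f(a).\tag{1}$$
For $0\le\gamma\le c\le1$, let $\mathcal F(c,\gamma)$ be the class of utilities satisfying (1).

Submodularity gives $\gamma\le c$. In the tracking example, $\gamma<1$ as soon as each agent has a target to which all of its moves are closer than any move of another agent.

### 2.1 Problem Formulation

We use the model of Zhang et al. (2025a). Utilities $f_1,\dots,f_T$ are fixed in advance and scaled so that $f_t(a)\le1$. In round $t$, agent $i$ plays $a_{t,i}\in\mathcal V_i$, and these actions form $A_t$. The agent may then query $f_t(a\mid S)$ for $a\in\mathcal V_i$ and $S\subseteq\mathcal V$. Finally, it sends one message to each neighbor in a connected graph of diameter at most $D$, where $1\le D\le T$.

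Let $A_t^*$ be a joint action maximizing $f_t$. The dynamic $\alpha$-regret and the path length are
$$\mathrm{Reg}_\alpha(T)=\sum_{t=1}^T\big(\alpha f_t(A_t^*)-f_t(A_t)\big),\qquad C_T=\sum_{t<T}|A^*_{t+1}\,\Delta\,A_t^*|.$$

## 3 Policy Extension and its Properties

The multi-linear extension can sample several actions of one agent, so it retains the overlaps that we wish to ignore. For example, take one agent with $f(a)=1$ and $f(b)=f(\{a,b\})=2$. Then $\gamma=0$, yet $\mathbf 1_{\{a\}}$ is a stationary point of that extension. We use the following extension instead.

**Definition 2** (Zhang et al., 2025b). Let $\mathbf x\in[0,1]^n$ satisfy $\sum_{a\in\mathcal V_i}x_a\le1$ for all $i$. Form a random set $R$ by letting each agent independently contribute action $a$ with probability $x_a$, and nothing with the remaining probability. The *policy extension* of $f$ is $F(\mathbf x)=\mathbb E f(R)$. We call $\mathbf x$ a *policy* if every block sums to $1$.

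Note that $\partial_aF(\mathbf x)=\mathbb E f(a\mid R\setminus\mathcal V_i)$ for $a\in\mathcal V_i$.

### 3.1 An exchange inequality

For $0\le y\le z\le1$, let $\pi_{y,z}$ be the probability measure consisting of Lebesgue measure on $[y,z]$ and an atom of mass $1-z+y$ at $z$.

**Lemma 1** (Proof in Appendix B). *Let $g\in\mathcal F(1,1-\kappa)$ have policy extension $G$. For every policy $\mathbf x$, joint action $O$ and $0\le y\le z\le1$,*
$$g(O)\le G(z\mathbf x)+\int\langle\mathbf 1_O,\nabla G(\theta\mathbf x)\rangle\,\pi_{y,z}(d\theta)-\kappa(z-y)\langle\mathbf x,\nabla G(\mathbf 0)\rangle.\tag{2}$$

**Remark 1.** The case $y=z$ is the usual inequality behind $1-1/e$. To interpret the general case, let the agents arrive at uniformly random times. An agent arriving in $(y,z]$ drops its optimal action before adding its current one. Dropping it early costs more than dropping it at time $z$, but the agent then gains at least a $\kappa$ fraction of its current action's value. The trade is worthwhile only for sufficiently recent arrivals, which is why a delay appears below.

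### 3.2 Characterizing the threshold

**Definition 3.** Let $r\in(0,1]$ and $\kappa=1-r$. Let $\lambda$ be the function that vanishes on $(r,\infty)$, is continuous on $(0,r]$, and satisfies
$$v\lambda(v)+\int_v^{v+\kappa}\lambda(\theta)\,d\theta=1\qquad(0<v\le r).\tag{3}$$
Put $Y(v)=\int_v^\infty\lambda$ and $Z=Y(0)\in[1,\infty]$. The *profile* $p$ is given by $p(Y(v))=\kappa+v$ for $0<v\le r$, and by $p(z)=\kappa$ for $z\ge Z$. The *lag* is $\sigma(z)=Y(p(z))$. For $r=0$, set $\kappa=1$, $p\equiv1$ and $\sigma\equiv0$. Finally,
$$\rho(r)=\int_0^1p(z)\,dz,\qquad\alpha(c,\gamma)=1-c+c\,\rho(\gamma/c),$$
with the convention $0/0=0$.

Equation (3) is equivalent to the delay equation $v\lambda'(v)=-\lambda(v+\kappa)$ with $\lambda(r)=1/r$. Appendix A shows that all these objects are well defined.

**Theorem 1** (Proof in Appendix A). *The function $\rho$ is continuous, convex and non-increasing. Moreover:*

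1. *$\rho(r)=1-r/2$ for $r\le1/2$, and $\rho(1)=1-1/e$.*
2. *Let $\zeta\approx0.3178$ be the root of $\zeta(2-\ln\zeta)=1$ in $(0,1)$. For $\frac12\le r\le\frac{2-\zeta}{3-2\zeta}\approx0.711$,*
$$\rho(r)=1-\frac r2+\frac{(1-\zeta)^2(2r-1)^2}{4r}.$$
3. *$\rho(r)\ge1-\frac1e+\frac{(1-r)^2}{2e}$ on $[0,1]$, and $\rho(r)<\frac{1-e^{-r}}r$ on $(0,1)$.*
4. *The ratio $\alpha$ is non-increasing in each argument. It is $\frac1e$-Lipschitz in $c$ and $\frac12$-Lipschitz in $\gamma$.*

### 3.3 Constructing the surrogate function

We average (2) over the pairs $(\sigma(z),z)$ with a measure $\mu$ on $[0,1]$. For $r\le1/2$, let $\mu=\frac\kappa2\delta_0+\frac12\delta_1$. For $r>1/2$, let $\nu$ solve the Volterra equation
$$\big(1-\theta+\sigma(\theta)\big)\nu(\theta)+\int_\theta^1\big(1+\mathbb 1[\sigma(z)\le\theta]\big)\nu(z)\,dz=1\qquad(0\le\theta\le1),\tag{4}$$
and let $\mu=\nu(z)\,dz+\big(\kappa\int_0^1(z-\sigma(z))\nu(z)\,dz\big)\delta_0$. Lemma 3 shows that $\mu$ is nonnegative and has mass $\rho(r)$.

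With $r=\gamma/c$, define
$$w_r=\int\pi_{\sigma(z),z}\,\mu(dz),\qquad w_{c,\gamma}=w_r+(1-c)\big(1-\rho(r)\big)\delta_0.$$
The measure $w_{c,\gamma}$ has mass $\alpha(c,\gamma)$. It depends only on $(c,\gamma)$, so computing it takes no queries. Our surrogate gradient is
$$\nabla F^s(\mathbf x)=\int\nabla F(z\mathbf x)\,w_{c,\gamma}(dz).$$

**Theorem 2** (Proof in Appendix B). *For every $f\in\mathcal F(c,\gamma)$, policy $\mathbf x$ and joint action $O$,*
$$\langle\mathbf 1_O-\mathbf x,\nabla F^s(\mathbf x)\rangle\ge\alpha(c,\gamma)f(O)-F(\mathbf x).$$

**Remark 2.** In particular, every stationary policy of the surrogate is $\alpha(c,\gamma)$-approximate. At $c=\gamma=1$, the weight is the familiar $e^{z-1}dz$. For $\gamma\le c/2$, it is $\frac12dz+\frac{1-\gamma}2\delta_0$. In that range, an action is scored by half its Shapley value plus $\frac{1-\gamma}2$ times its stand-alone value.

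## 4 Methodology

Theorem 2 applies to the deterministic policy $\mathbf 1_{A_t}$, where it is a smoothness inequality in the sense of Roughgarden (2015). The agents therefore need to exchange only their actions and curvature reports. Each action is drawn $D$ rounds in advance, so that everyone knows it when it is played.

### 4.1 Multi-Agent Inter-agent Surrogate Ascent

Algorithm 1 combines the surrogate with the fixed-share update of Herbster and Warmuth (1998).

**Algorithm 1 (MA-ISA).** The input is $T$, $D$ and a step size $\eta$. Set $H=\lceil\sqrt{T/D}\rceil$. Let $\mathbf x_{1,i}$ be uniform on $\mathcal V_i$, and let $A_1=\dots=A_D$ be a fixed public joint action. In round $t$, agent $i$ does the following.

1. Play $a_{t,i}$.
2. Let $(c_t,\gamma_t)$ be the coordinatewise maximum of all curvature reports issued in rounds up to $t-D$, or $(0,0)$ if there are none. Set $\alpha_t=\alpha(c_t,\gamma_t)$.
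3. Draw $z\sim w_{c_t,\gamma_t}/\alpha_t$. Form $R$ by keeping each $a_{t,j}$, $j\ne i$, independently with probability $z$. Set $h_{t,i}(a)=\alpha_tf_t(a\mid R)$ for $a\in\mathcal V_i$.
4. Form the distribution $\tilde x_{t+1,i}(a)\propto x_{t,i}(a)e^{\eta h_{t,i}(a)}$, and set $x_{t+1,i}(a)=\frac T{T+1}\tilde x_{t+1,i}(a)+\frac1{(T+1)|\mathcal V_i|}$.
5. Draw $a_{t+D,i}\sim\mathbf x_{t+1,i}$.
6. Form a curvature report, consisting of the least nonnegative multiples of $1/H$ for which $f_t$ satisfies (1) on $\mathcal V_i$.
7. Send this action and report to all neighbors, and forward all newly received records.

A record issued in round $t$ reaches every agent before round $t+D$, so Lines 2 and 3 can be executed. Agent $i$ makes $4|\mathcal V_i|$ queries per round, and each message has $O(N\log(nT))$ bits.

### 4.2 Regret Analysis for Algorithm 1

**Theorem 3** (Proof in Appendix C). *Suppose that $f_t\in\mathcal F(c,\gamma)$ for all $t$. Let $\alpha=\alpha(c,\gamma)$ and $L=1+\ln(n(T+1))$. Then Algorithm 1 satisfies*
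$$\mathbb E\,\mathrm{Reg}_\alpha(T)\le\frac{(N+C_T)L}\eta+\eta NDT+11N\sqrt{DT}.$$
*With $\eta=\sqrt{(N+C_T)L/(NDT)}$, the bound is at most $13\sqrt{NDT(N+C_T)L}$.*

**Remark 3.** As in Zhang et al. (2025a), the tuned step size uses $C_T$. Their bounds involve the second largest eigenvalue magnitude $\beta$ of a symmetric gossip matrix. Every entry of its $k$-th power is at least $1/N-\beta^k$, so the diameter is at most $1+\frac{\ln N}{1-\beta}$. Theorem 3 thus retains their dependence on $T$, $C_T$ and $\beta$, up to logarithms, against a larger benchmark.

**Remark 4.** Run the algorithm on one fixed utility, scaled so that its largest singleton value is $1$. After $\widetilde O(N^2D/\varepsilon^2)$ rounds, the joint action of a uniformly random round is an $(\alpha-\varepsilon)$-approximation in expectation.

## 5 A Matching Lower Bound

The next result allows centralized control, unlimited computation, and value queries on arbitrary subsets of $\mathcal V$. A marginal query counts as two value queries, and an observed utility counts as one.

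**Theorem 4** (Proof in Appendix D). *Fix $0\le\gamma\le c\le1$ and $\varepsilon\in(0,1)$. There are constants $K$ and $\delta>0$ such that the following holds for all large $N$, with $K$ actions per agent. For every randomized algorithm making at most $e^{\delta N}$ queries, there is an $f\in\mathcal F(c,\gamma)$ on which the expected value of the returned joint action is at most $\alpha(c,\gamma)+\varepsilon$ times the optimum.*

*Likewise, every online algorithm making at most $e^{\delta N}$ queries in total has expected $(\alpha(c,\gamma)+2\varepsilon)$-regret at least $\varepsilon NT/2$ on some constant sequence in $\mathcal F(c,\gamma)$.*

The usual hard functions depend on two counts, namely the hidden and the non-hidden actions in a set. Ours also tracks how many agents the set touches. This lets an agent's first action keep a $\kappa$ fraction of its value while its further actions become redundant.

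**Remark 5.** Weighted coverage functions, which include the tracking objective, are easier. Replace the contribution of the items coverable by only one agent with the corresponding modular function. This changes no value on sets with at most one action per agent, and the new function lies in $\mathcal F(\gamma,\gamma)$. The weight $w_{\gamma,\gamma}$ therefore gives $1-\gamma/e$. Theorems 1 and 4 rule out such a reduction for general submodular utilities.

## 6 Conclusions and Future Work

Separating overlap between agents from overlap within an agent changes the approximability of submodular coordination. We determined the threshold for every pair of curvatures and attained it with a decentralized online algorithm.

Two questions remain. First, our lower bound concerns the ratio, and we do not claim that the regret rate is optimal. Second, one could assume only that $f(a\mid S)\ge(1-b)f(a)$ whenever $a\notin S$ and $S\cup\{a\}$ has at most one action per agent. The proof of Lemma 1 needs nothing more when $(y,z)$ is $(0,0)$ or $(0,1)$. Together with Theorem 4, this shows that the threshold for this partial curvature is $1-b/2$ when $b\le1/2$. We leave the range $1/2<b<1$ open.

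## Appendix A: Proof of Theorem 1

We first collect the properties of the profile. Write $m(z)=1-z+\sigma(z)$.

**Lemma 2.** *For $0<r\le1$, equation (3) has a unique solution, and the following hold.*

*(a) The profile is convex and non-increasing, with $p(0)=1$ and $|p'|\le r$. On $[0,Z)$ we have $p'<0$, and both $p'$ and $\sigma$ are locally Lipschitz and are $C^1$ except at one point at most.*

*(b) We have $\sigma(0)=0$ and $0\le\sigma'\le1$. For $\theta,z\ge0$, the inequality $p(\theta)>p(z)+\kappa$ holds exactly when $\theta<\sigma(z)$. If $\sigma(z)>0$, then $p(\sigma(z))=p(z)+\kappa$.*

*(c) On $[0,Z)$, we have $m>0$, $\ mp'=\kappa-p$ and $\ mp''=-\sigma'p'$.*

*(d) If $r<1$, then $Z<\infty$, the function $z-\sigma(z)$ is strictly increasing, and $Z-\sigma(Z)=1$. If $r\le1/2$, then $Z=1$ and $\sigma\equiv0$. If $r>1/2$, then $Z>1$.*

*Proof.* For $r=1$ we have $\lambda(v)=1/v$, $Z=\infty$, $p(z)=e^{-z}$ and $\sigma(z)=z$, and the claims are immediate.

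Let $r<1$. A continuous solution of (3) is locally Lipschitz. Differentiating shows that (3) is equivalent to
$$\lambda(v)=\frac1r+\int_v^r\frac{\lambda(\theta+\kappa)}\theta\,d\theta\qquad(0<v\le r).\tag{5}$$
This determines $\lambda$ on successive intervals of length $\kappa$, moving down from $r$. On $(0,r]$ the solution is non-increasing and at least $1/r$. Except at $v=r-\kappa$, it is $C^1$ and satisfies $\lambda(v+\kappa)<\lambda(v)$.

By (5), $\lambda(v)=O(\log(1/v))$ as $v\to0$, so $Z<\infty$. Letting $v\to0$ in (3) gives $Z-Y(\kappa)=1$. Here $Y(\kappa)=\sigma(Z)$, which is positive exactly when $r>1/2$.

At $z=Y(v)$, the definitions and (3) give
$$p'(z)=-\frac1{\lambda(v)},\qquad\sigma'(z)=\frac{\lambda(v+\kappa)}{\lambda(v)},\qquad m(z)=v\lambda(v).$$
These formulas prove (a), (d), the bounds on $\sigma'$, and the first two claims of (c). Differentiating $mp'=\kappa-p$ gives the third.

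The rest of (b) holds because $p-\kappa$ is the inverse of the strictly decreasing function $Y$ on $(0,r]$, while $Y$ vanishes on $[r,\infty)$. ∎

For $q\in C[0,1]$ and $0\le y\le z\le1$, define
$$\Lambda_{y,z}[q]=\int_0^zq+(1-z+y)q(z)+\int_y^zq-\kappa(z-y)q(0).$$

**Lemma 3.** *For every $r\in[0,1]$, we have $\Lambda_{y,z}[p]\ge\Lambda_{\sigma(z),z}[p]=1$. The measure $\mu$ is nonnegative, has mass $\rho(r)$, and satisfies*
$$\int\Lambda_{\sigma(z),z}[q]\,\mu(dz)=\int_0^1q\qquad\text{for all }q\in C[0,1].\tag{6}$$

*Proof.* For $r=0$ we have $\Lambda_{y,z}[p]=1+y$. For $r>0$, the function $z\mapsto\Lambda_{\sigma(z),z}[p]$ is continuous on $[0,1]$, locally Lipschitz on $[0,1)$, and equal to $1$ at $0$. Its derivative is
$$(mp'+p-\kappa)+\sigma'(z)\big(p(z)+\kappa-p(\sigma(z))\big),$$
which vanishes almost everywhere by Lemma 2(b,c). Moreover, $\partial_y\Lambda_{y,z}[p]=p(z)+\kappa-p(y)$ is negative exactly for $y<\sigma(z)$. This proves the first claim.

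If $r\le1/2$, then $\sigma\equiv0$. Identity (6) follows from $\Lambda_{0,0}[q]=q(0)$ and $\Lambda_{0,1}[q]=2\int_0^1q-\kappa q(0)$.

Let $r>1/2$. Then $m_*=\min_{[0,1]}m>0$, and the kernel $k(\theta,z)=1+\mathbb 1[\sigma(z)\le\theta]$ is bounded. The Neumann series therefore gives a unique bounded solution $\nu$ of (4). Put
$$U(\theta)=m(\theta)\nu(\theta)=1-\int_\theta^1k(\theta,z)\nu(z)\,dz.$$
The kernel is right-continuous in $\theta$, and $\sigma$ takes each positive value at most once on $[0,1]$. Hence $U$ is continuous. Also $U(1)=1$.

Suppose that $U$ has a zero, and let $\theta_1$ be the largest one. Then $\nu>0$ on $(\theta_1,1]$. Since $k\le2$ and $k$ is non-decreasing in its first argument, for $\theta>\theta_1$ we get
$$U(\theta)=U(\theta)-U(\theta_1)\le2\int_{\theta_1}^\theta\nu\le\frac2{m_*}\int_{\theta_1}^\theta U.$$
Gronwall's inequality gives $U(1)\le0$, a contradiction. Thus $\nu>0$ and $\mu\ge0$.

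Now apply Fubini's theorem to the left side of (6). The coefficient of $q(\theta)\,d\theta$ is the left side of (4), which equals $1$. The atom of $\mu$ cancels the terms in $q(0)$. This proves (6).

In both cases, taking $q=p$ in (6) shows that $\mu$ has mass $\rho(r)$. ∎

*Proof of Theorem 1.* By Lemma 3,
$$\rho(r)=\min\Big\{\int_0^1q:\ q\in C[0,1],\ q(0)=1,\ \Lambda_{y,z}[q]\ge1\text{ for all }y\le z\Big\}.$$
Given $q(0)=1$, the constraints are jointly affine in $(q,\kappa)$, and they weaken as $r$ grows. So $\rho$ is convex and non-increasing, and therefore continuous on $(0,1]$. Continuity at $0$ follows from Part 1.

For the explicit values we use $\rho(r)=\kappa+\int_{v_*}^rv\lambda(v)\,dv$, where $Y(v_*)=1$.

*Part 1.* If $0<r\le1/2$, then $\lambda=1/r$ on $(0,r]$ and $v_*=0$. If $r=1$, then $p(z)=e^{-z}$.

*Part 2.* Let $v_1=2r-1>0$. By (5), $r\lambda(v)=1+(\ln(v_1/v))_+$ for all positive $v\in[v_1-\kappa,r]$. For such $v\le v_1$,
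$$rY(v)=\kappa+2(v_1-v)-v\ln(v_1/v).$$
Hence $v_*=\zeta v_1$ provided that $\zeta v_1\ge v_1-\kappa$, which is the stated range of $r$. Using $\zeta\ln\zeta=2\zeta-1$, we obtain
$$\rho(r)=\kappa+\frac{r^2-\zeta^2v_1^2}{2r}+\frac{v_1^2}r\int_\zeta^1\theta\ln\frac1\theta\,d\theta=1-\frac r2+\frac{(1-\zeta)^2v_1^2}{4r}.$$

*Part 3.* Let $\varphi(z)=\int_0^zp$. The identity $\Lambda_{\sigma(z),z}[p]=1$ and the bound $|p'|\le1$ give, for $z\in[0,1]$,
$$\varphi(z)+\varphi'(z)=1+\int_0^z\big(\kappa+p(z)-p(\theta)\big)_+d\theta\ge1+\int_0^z(\kappa-\theta)_+\,d\theta\ge1+\frac{\kappa^2z}2.$$
Multiplying by $e^{z-1}$ and integrating over $[0,1]$ proves the lower bound.

The upper bound follows from Part 1 when $r\le1/2$. For $1/2\le r<1$, compare $\rho$ with its chord on $[1/2,1]$, and compare the convex function $\frac{1-e^{-r}}r$ with its tangent at $1$:
$$\rho(r)\le1-\tfrac1e+\big(\tfrac2e-\tfrac12\big)\kappa<1-\tfrac1e+\big(1-\tfrac2e\big)\kappa\le\tfrac{1-e^{-r}}r.$$

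*Part 4.* We have $1-\alpha=c\,\psi(\gamma/c)$, where $\psi=1-\rho$ is concave, $\psi(0)=0$, $0\le\psi'\le\frac12$ and $\psi\le\frac1e$. Its partial derivatives in $\gamma$ and $c$ are, almost everywhere, $\psi'(r)\in[0,\frac12]$ and $\psi(r)-r\psi'(r)\in[0,\frac1e]$. ∎

## Appendix B: Proof of Theorem 2

*Proof of Lemma 1.* Write $O=\{o_1,\dots,o_N\}$ with $o_i\in\mathcal V_i$. Independently draw actions $a_i$ according to $\mathbf x$ and uniform times $\tau_i\in[0,1]$. Let $R_\theta=\{a_j:\tau_j\le\theta\}$, $R_\theta^{-i}=R_\theta\setminus\mathcal V_i$ and $J=\{i:y<\tau_i\le z\}$.

Start from $O\cup R_y$, whose value is at least $g(O)$. For each $i\in J$, in increasing order of $\tau_i$, delete $o_i$ and then insert $a_i$.

Just before this step, the current set meets $\mathcal V_i$ only in $o_i$, and it contains $R^{-i}_{\tau_i}$. The deletion therefore loses at most $g(o_i\mid R_{\tau_i}^{-i})$. The insertion is made into a subset of $\mathcal V\setminus\mathcal V_i$, so it gains at least $\kappa g(a_i)$.

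The final set is $R_z\cup\{o_i:i\notin J\}$. Bounding its value by submodularity and monotonicity gives
$$g(O)\le g(R_z)+\sum_{i\notin J}g(o_i\mid R_z^{-i})+\sum_{i\in J}\big(g(o_i\mid R_{\tau_i}^{-i})-\kappa g(a_i)\big).$$
The time $\tau_i$ is independent of $a_i$ and of the process $R^{-i}$. Moreover, $\mathbb E g(o_i\mid R_\theta^{-i})=\partial_{o_i}G(\theta\mathbf x)$. Taking expectations yields (2). ∎

*Proof of Theorem 2.* Let $r=\gamma/c$, $\boldsymbol\ell=(1-c)\nabla F(\mathbf 0)$ and $g(S)=f(S)-\langle\boldsymbol\ell,\mathbf 1_S\rangle$. By (1), $g$ is monotone and submodular, and for $a\in\mathcal V_i$,
$$g(a\mid\mathcal V\setminus\mathcal V_i)\ge(c-\gamma)f(a)=\kappa g(a).$$
Put $q(\theta)=\langle\mathbf x,\nabla G(\theta\mathbf x)\rangle$, so that $G(z\mathbf x)=\int_0^zq$. Lemma 1 with $y=\sigma(z)$ reads
$$g(O)\le\Lambda_{\sigma(z),z}[q]+\int\langle\mathbf 1_O-\mathbf x,\nabla G(\theta\mathbf x)\rangle\,\pi_{\sigma(z),z}(d\theta).$$
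Integrating against $\mu$ and using Lemma 3 gives
$$\rho(r)g(O)-G(\mathbf x)\le\int\langle\mathbf 1_O-\mathbf x,\nabla G(\theta\mathbf x)\rangle\,w_r(d\theta).$$
Since $\nabla F=\nabla G+\boldsymbol\ell$ and $w_r$ has mass $\rho(r)$, we have $\nabla F^s(\mathbf x)=\int\nabla G(\theta\mathbf x)\,w_r(d\theta)+\boldsymbol\ell$. Hence
$$\langle\mathbf 1_O-\mathbf x,\nabla F^s(\mathbf x)\rangle\ge\rho(r)f(O)+(1-\rho(r))\langle\boldsymbol\ell,\mathbf 1_O\rangle-F(\mathbf x).$$
Finally, $\langle\boldsymbol\ell,\mathbf 1_O\rangle\ge(1-c)f(O)$ by subadditivity. ∎

## Appendix C: Proof of Theorem 3

Let $o_{t,i}$ be agent $i$'s action in $A_t^*$, and let $k_i$ be the number of times it changes. Then $\sum_ik_i\le C_T$.

**Lemma 4.** *For each agent $i$,*
$$\mathbb E\sum_{t=1}^T\big(h_{t,i}(o_{t,i})-h_{t,i}(a_{t,i})\big)\le\frac{(k_i+1)L}\eta+\eta DT+2D.$$

*Proof.* We drop the index $i$. Since $h_t$ takes values in $[0,1]$, Hoeffding's lemma gives
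$$\eta\big(h_t(o_t)-\langle\mathbf x_t,\mathbf h_t\rangle\big)\le\ln\frac{\tilde x_{t+1}(o_t)}{x_t(o_t)}+\frac{\eta^2}8.$$
The ratio $\tilde x_{t+1}(o_t)/x_{t+1}(o_{t+1})$ is at most $1+1/T$ when $o_{t+1}=o_t$, and at most $n(T+1)$ otherwise. Also $x_1(o_1)\ge1/n$. Summing over $t$, we get
$$\sum_t\big(h_t(o_t)-\langle\mathbf x_t,\mathbf h_t\rangle\big)\le\frac{(k_i+1)L}\eta+\frac{\eta T}8.$$

Next, $x_{t+1}(a)\ge\frac T{T+1}e^{-\eta}x_t(a)$, so consecutive distributions are within total variation distance $\eta+1/T$. For $t>D$ it follows that
$$\langle\mathbf x_t-\mathbf x_{t-D+1},\mathbf h_t\rangle\le(D-1)(\eta+1/T).$$

Condition on the distributions from which the agents drew $A_t$. Their actions are then independent. The vector $\mathbf h_t$ depends only on the other agents' actions, on fresh randomness, and on the deterministic data $(f_t,c_t,\gamma_t)$. Hence $\mathbb Eh_t(a_t)=\mathbb E\langle\mathbf x_{t-D+1},\mathbf h_t\rangle$ for $t>D$.

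For $t\le D$, use $\langle\mathbf x_t,\mathbf h_t\rangle-h_t(a_t)\le1$. Adding these bounds proves the lemma. ∎

*Proof of Theorem 3.* Call round $t$ *bad* if $f_t\notin\mathcal F(c_t,\gamma_t)$. In a bad round, some report exceeds $c_t$ or $\gamma_t$ by at least $1/H$, and it is incorporated $D$ rounds later. Both estimates are non-decreasing and at most $1$. Each residue class modulo $D$ therefore contains at most $2H$ bad rounds.

Let $E_t=\mathbb E\sum_i(h_{t,i}(o_{t,i})-h_{t,i}(a_{t,i}))$. Given $A_t$, the vectors $\mathbf h_{t,i}$ form an unbiased estimate of the surrogate gradient at $\mathbf 1_{A_t}$ with parameters $(c_t,\gamma_t)$. If round $t$ is not bad, Theorem 2 gives
$$\alpha_tf_t(A_t^*)-\mathbb Ef_t(A_t)\le E_t.$$
In a bad round this inequality fails by at most $2N$.

Since $c_t\le c+1/H$ and $\gamma_t\le\gamma+1/H$, Theorem 1(4) gives $\alpha_t\ge\alpha-1/H$. Consequently,
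$$\mathbb E\,\mathrm{Reg}_\alpha(T)\le\sum_tE_t+4NHD+\frac{NT}H\le\sum_tE_t+9N\sqrt{DT}.$$
Lemma 4 and $D\le\sqrt{DT}$ complete the proof. ∎

## Appendix D: Proof of Theorem 4

If $\gamma=0$, then $\alpha=1$ and $f(S)=|S|$ suffices. The case $\gamma=c>0$ follows from the case $\gamma<c$, because the classes are nested and $\rho$ is continuous. We may thus assume that $0<r=\gamma/c<1$.

### D.1 A function of three variables

For $s\in[0,1]$ and $d,u\ge0$, define
$$B(\theta)=s-\theta+\min\{d,\sigma(\theta)\},$$
$$\Phi(s,d,u)=s+\int_0^d\big(p(\theta)-\kappa\big)\,d\theta+\int_0^up'(\theta)B(\theta)_+\,d\theta.$$
By Lemma 2(d), $B$ is strictly decreasing in $\theta$. Its unique zero $\theta_0(s,d)\ge0$ is continuous and non-decreasing in $s$ and $d$, and
$$\theta_0\le\min\{s+d,\ Z\}.\tag{7}$$
Put $\bar\theta=\min\{u,\theta_0\}$. Differentiating under the integral sign gives
$$\Phi_s=p(\bar\theta),\qquad\Phi_d=\min\{p(\bar\theta),\ p(d)-\kappa\},\qquad\Phi_u=p'(u)B(u)_+.\tag{8}$$
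For the middle formula, Lemma 2(b) shows that $\sigma(\theta)>d$ exactly when $p(\theta)<p(d)-\kappa$. Therefore
$$\int_0^{\bar\theta}p'(\theta)\,\mathbb 1[\sigma(\theta)>d]\,d\theta=-\big(p(d)-\kappa-p(\bar\theta)\big)_+.$$
The expressions in (8) are continuous, the last one because $B(u)\le0$ for $u\ge Z$. So $\Phi$ is $C^1$.

Let $\Omega=\{(s,d,u):0\le s\le1,\ 0\le d\le u\}$, which is convex. Call a direction $(\dot s,\dot d,\dot u)$ *admissible* if its entries are nonnegative and $\dot u\le\dot s+\dot d$.

**Lemma 5.** *For $j\in\{0,1\}$, the following hold on $\Omega$.*

*(i) $0\le\Phi_d+j\Phi_u\le\Phi_s+j\Phi_u\le1$, and $\Phi_s+j\Phi_u\ge\kappa$.*

*(ii) Both $\Phi_s+j\Phi_u$ and $\Phi_d+j\Phi_u$ are non-increasing along every segment with an admissible direction.*

*Proof.* (i) When $j\Phi_u=0$, the claim is clear from (8). Otherwise $B(u)>0$, so $\bar\theta=u<Z$. Since $B(u)\le m(u)$, Lemma 2(c) gives $\kappa-p(u)\le\Phi_u\le0$. It remains to note that $\Phi_s=p(u)$, and that $\Phi_d\ge p(u)-\kappa$ because $d\le u$.

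(ii) For $j=0$, the claim holds because $\bar\theta$ and $d$ are non-decreasing along the segment.

Let $j=1$. The two functions are continuous, and they agree with those for $j=0$ on the closed set where $B(u)\le0$. It therefore suffices to prove monotonicity on each open subsegment where $B(u)>0$. On such a subsegment, $\bar\theta=u<Z$ and all functions involved are locally Lipschitz.

Write $\omega=|p'(u)|$, and let $\dot B$ be the derivative of $B(u)$ along the segment. From $p''\ge0$, $B(u)\le m(u)$ and Lemma 2(c), almost everywhere
$$\dot\Phi_u=p''(u)B(u)\dot u-\omega\dot B\le\omega\big(\sigma'(u)\dot u-\dot B\big).$$
Terms containing $\dot u$ are absent if $\dot u=0$. We distinguish two cases, using the fact that Lipschitz functions have equal derivatives almost everywhere on the set where they agree.

*Case $d<\sigma(u)$.* Here $\Phi_s=\Phi_d=p(u)$ and $\dot B=\dot s-\dot u+\dot d$. Both functions have derivative at most
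$$-\omega\dot u+\omega\big(\sigma'(u)\dot u-\dot B\big)=\omega\big(\sigma'(u)\dot u-\dot s-\dot d\big)\le0.$$

*Case $d\ge\sigma(u)$.* Here $\Phi_s=p(u)$, $\Phi_d=p(d)-\kappa$ and $\dot B=\dot s-\dot u+\sigma'(u)\dot u$. Thus $\dot\Phi_u\le\omega(\dot u-\dot s)$, and the derivative of $\Phi_s+\Phi_u$ is at most $-\omega\dot s\le0$. Convexity and $d\le u$ give $p'(d)\le-\omega$. So the derivative of $\Phi_d+\Phi_u$ is at most $\omega(\dot u-\dot s-\dot d)\le0$. ∎

### D.2 The hard utilities

Let $\xi=\varepsilon/4$ and $K=\lceil2(Z+1)/\xi\rceil$. Given a joint action $O$, associate with each $S\subseteq\mathcal V$ the point $P(S)=(s,d,u)$, where
$$s=\frac{|\{i:S\cap\mathcal V_i\ne\emptyset\}|}N,\qquad d=\frac{|S|}N-s,\qquad u=\frac{|S\setminus O|}N+\xi.$$
Since $|S\cap O|\le Ns$, this point lies in $\Omega$. Define
$$g_O(S)=N\,\Phi(P(S)),\qquad f_O(S)=(1-c)|S|+c\,g_O(S).$$

**Lemma 6.** *We have $f_O\in\mathcal F(c,\gamma)$, and $f_O(a)\le1$ for all $a$.*

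*Proof.* First, $g_O(\emptyset)=N\Phi(0,0,\xi)=0$.

Let $a\in\mathcal V_i\setminus S$ and $j=\mathbb 1[a\notin O]$. Put $\mathbf e_S=(1,0,j)$ if $S\cap\mathcal V_i=\emptyset$, and $\mathbf e_S=(0,1,j)$ otherwise. Then $P(S\cup\{a\})=P(S)+\mathbf e_S/N$, so
$$g_O(a\mid S)=\int_0^1\big\langle\mathbf e_S,\nabla\Phi\big(P(S)+\tau\mathbf e_S/N\big)\big\rangle\,d\tau.$$
By Lemma 5(i), this marginal lies in $[0,1]$, and it is at least $\kappa$ when $S\cap\mathcal V_i=\emptyset$.

Now let $S\subseteq S'$ with $a\notin S'$. The direction $P(S')-P(S)$ is admissible. If $\mathbf e_{S'}=\mathbf e_S$, Lemma 5(ii) gives $g_O(a\mid S')\le g_O(a\mid S)$.

Otherwise $S'$ meets $\mathcal V_i$ and $S$ does not. For each $\tau$, the two evaluation points then differ by
$$P(S')-P(S)+\frac\tau N(-1,1,0).$$
This direction is still admissible, because $s$ grows by at least $1/N$ from $S$ to $S'$. Lemma 5(ii) and $\Phi_d\le\Phi_s$ again give $g_O(a\mid S')\le g_O(a\mid S)$.

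Thus $f_O$ is submodular, all its marginals lie in $[1-c,1]$, and $f_O(a\mid\mathcal V\setminus\mathcal V_i)\ge1-c+c\kappa=1-\gamma$. These bounds imply (1). ∎

### D.3 Hiding the optimum

Define the reference function
$$\bar f(S)=(1-c)|S|+cN\,\Phi(s,d,Z),$$
which does not depend on $O$. Every joint action $A$ has $s=1$ and $d=0$, and
$$\Phi(1,0,Z)=1+\int_0^1p'(\theta)(1-\theta)\,d\theta=\rho(r).$$
Hence $\bar f(A)=\alpha N$, where $\alpha=\alpha(c,\gamma)$. In contrast, $\Phi(1,0,\xi)\ge1-\xi$, so $f_O(O)\ge(1-\xi)N$.

The function $\Phi$ is constant in $u$ for $u\ge\theta_0$. By (7), we therefore have $f_O(S)=\bar f(S)$ in each of two cases:

- $|S|\ge(Z+1)N$, since then $u\ge Z$;
- $|S\cap O|\le\xi N$, since then $u\ge s+d$.

Choose $O$ uniformly at random, and fix $S$ with $|S|<(Z+1)N$. Then $|S\cap O|$ is a sum of $N$ independent Bernoulli variables with total mean $|S|/K\le\xi N/2$. By Hoeffding's inequality and the two cases above, every fixed set $S$ satisfies
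$$\Pr\big[f_O(S)\ne\bar f(S)\big]\le e^{-\xi^2N/2}.$$

Set $\delta=\xi^2/4$. Fix the random bits of the algorithm and run it on $\bar f$, stopping it with an arbitrary output if it exceeds its query budget. The queries and the output of this run do not depend on $O$. Except with probability $(e^{\delta N}+1)e^{-\xi^2N/2}$, which is at most $\xi$ for large $N$, the functions $f_O$ and $\bar f$ agree on all these sets. In that event the run on $f_O$ is identical, and its output has value $\alpha N$. In any event, the value is at most $N$.

Averaging over the random bits and over $O$, we find an $O$ for which the expected value is at most $(\alpha+\xi)N$. Since $\frac{\alpha+\xi}{1-\xi}\le\alpha+4\xi=\alpha+\varepsilon$, the offline claim follows.

For the online claim, take $f_t=f_O$ for all $t$ and apply the same argument to each $A_t$. For some $O$, the expected total utility is at most $(\alpha+\xi)NT$, and hence at most $(\alpha+\varepsilon)T$ times the optimum. The optimum is at least $N/2$, so the expected $(\alpha+2\varepsilon)$-regret is at least $\varepsilon NT/2$. ∎
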